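\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sep}{sep}

\title{Latent Distance Estimation on the Sphere\\ by a Variance Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a random geometric graph on $\Sph$, the $n$ nodes carry independent uniform latent points, and two nodes are joined with a probability given by an unknown link function of their distance. Araya Valdivia and De Castro showed that, under an eigenvalue gap condition and Sobolev regularity $s$, some $d$ eigenvectors of the adjacency matrix recover the Gram matrix of the latent points at rate $n^{-s/(2s+d-1)}$. We give a short proof of a stronger statement. The rate comes from a variance computation, which shows that the latent coordinates are approximate eigenvectors of the adjacency matrix itself. The proof uses no regularity and quotes no matrix concentration theorem. It gives the rate $n^{-1/2}$ for dense graphs, and $(n\rho_n)^{-1/2}$ at any sparsity $\rho_n=\Omega(\log n/n)$. When $\rho_n\to0$, no choice of eigenvectors has a better rate.
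\end{abstract}

\section{Introduction}

Random geometric graphs go back to Gilbert \cite{Gilbert}, and they serve in statistics as models of networks whose ties depend on hidden features of the nodes \cite{Hoff}. We consider the case where these features are points on a sphere of fixed dimension. The problem is to recover their pairwise distances from one observed graph, without knowing how the probability of an edge depends on the distance.

Araya Valdivia and De Castro \cite{AD} proposed a spectral estimator for this problem. Their main result, \cite[Thm.~4]{AD}, gives the rate $n^{-s/(2s+d-1)}$ for a link function of Sobolev regularity $s$ with an eigenvalue gap. Their proof passes from the adjacency matrix to its conditional mean, then to a harmonic truncation whose degree grows with $n$, and then to an orthonormalized version of that truncation. Each passage needs an eigenspace perturbation bound. The errors are controlled by the Bandeira--van Handel inequality \cite{BvH}, Ostrowski's theorem, covariance concentration and the spectral estimates of \cite{DLP}. The exponent results from optimizing the truncation degree.

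The closest later proofs are the following two. Eldan, Mikulincer and Pieters \cite{EMP} treat graphs of large constant average degree under an eigenvalue decay assumption. They show that sampled harmonics are approximate eigenvectors of a truncated kernel matrix, let the truncation rank grow, and reach the graph through two applications of the Davis--Kahan theorem. Araya Valdivia \cite{Ball} extends the method of \cite{AD} to dense graphs on the ball, and obtains the rate $n^{-1/2}$ for sufficiently regular link functions. In growing dimension, spectral recovery is studied by Mao, Wu and Xu \cite{MWX} for smooth link functions and by Fernandez and Zhu \cite{FZ} for thresholds. Their recovery bounds contain a term that does not vanish for fixed $d$. Earlier work on eigenspaces of kernel matrices includes \cite{Kolt} and, for positive definite kernels, \cite{RBD,TSP}.

We test the observed adjacency matrix directly on the latent coordinates. By symmetry, the sum of the positions of the neighbours of a node is, on average, a multiple of the position of that node. Given that position, the summands are independent, so the mean square error in this eigenvector equation can be computed exactly. This gives the rate. It remains to check that only $d$ eigenvalues lie near the relevant one, and for this a constant accuracy is enough. Hence there are no intermediate eigenspaces to compare, no truncation degree to optimize, and no need for regularity. Even the edge noise requires only a crude bound, which we prove in a paragraph.

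The tools are classical. Bounding an eigenspace error by a residual is the idea of the $\sin\theta$ theorem of Davis and Kahan \cite{DK}; the case we need takes one line. As noted above, \cite{EMP} already uses a residual, for the truncated matrix. We locate the eigenvalues by the finite rank argument of Koltchinskii and Gin\'e \cite{KG} (see \cite{Oliveira} for related results on sparse graphs), and we bound the noise by a rough form of the trace method of F\"uredi and Koml\'os \cite{FK}. Our contribution is to take the residual at the level of the graph, so that neither of these last two steps enters the rate.

\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Euclidean, Frobenius and operator norms, and $\sigma$ for the uniform probability measure on $\Sph$. The dimension $d\ge2$ is fixed. As in \cite{AD}, $Y\le_\alpha C$ stands for $\Prob(Y\le C)\ge1-\alpha$. We write $Y_n=O_\Prob(a_n)$ if for each $\alpha>0$ there is $C$ such that $|Y_n|\le_\alpha Ca_n$ for all large $n$. This is the sense in which rates are meant in \cite[App.~C]{AD}. A term $o_\Prob(1)$ tends to zero in probability.

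\subsection{Generative model}
A \emph{geometric graphon} is a kernel $W(x,y)=f(\langle x,y\rangle)$ on $\Sph$, with $f:[-1,1]\to[0,1]$ measurable. Let $\rho=\rho_n\in(0,1]$, and let $X_1,\dots,X_n$ be independent with law $\sigma$. Given these points, each pair $i<j$ is joined independently with probability $\rho W(X_i,X_j)$. Let $A$ be the adjacency matrix of the resulting simple graph. We work with
\[
M:=\frac{A}{n\rho},
\]
which has the same eigenvectors as the matrix $\hat T_n=A/n$ of \cite{AD}. Let $V$ be the $n\times d$ matrix with rows $\sqrt{d/n}\,X_i^T$. The object to be estimated is the Gram matrix
\[
\G^\ast:=\frac1n\big(\langle X_i,X_j\rangle\big)_{i,j}=\frac1dVV^T .
\]

\begin{theorem}[Informal statement]
Under an eigenvalue gap condition, and for $\rho_n=\Omega(\log n/n)$, some $d$ eigenvectors of $A$ form a matrix $\hat V$ such that $\frac1d\hat V\hat V^T$ estimates $\G^\ast$ at rate $(n\rho_n)^{-1/2}$. For $d\ge3$ they can be selected by one pass through the sorted eigenvalues.
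\end{theorem}

\subsection{Geometric graphon eigensystem}
We recall some standard facts \cite[Chaps.~1--2]{DX}. The real spherical harmonics $\phi_0,\phi_1,\dots$, listed by increasing degree, are polynomials forming an orthonormal basis of $L^2(\sigma)$. Here $\phi_0=1$, and $\phi_k(x)=\sqrt d\,x_k$ for $1\le k\le d$. By the Funk--Hecke formula, $\phi_k$ is an eigenfunction of the operator $T_Wg(x)=\int W(x,y)g(y)\,d\sigma(y)$, and its eigenvalue $\lambda^\ast_k$ depends only on its degree. In degrees zero and one, this says that
\begin{equation}\label{eq:eigen}
\int W(x,y)\,d\sigma(y)=\lambda_0^\ast,\qquad \int W(x,y)\,y\,d\sigma(y)=\lambda_1^\ast x .
\end{equation}
In particular $|\lambda_1^\ast|\le\lambda_0^\ast\le1$. Moreover $W(x,y)=\sum_k\lambda_k^\ast\phi_k(x)\phi_k(y)$ in $L^2(\sigma\times\sigma)$, so $\sum_k(\lambda_k^\ast)^2\le1$.

\subsection{Eigenvalue gap condition}\label{sec:gap}
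The gap condition of \cite{AD}, which we assume from now on, is
\[
\Delta^\ast:=\inf_{k\notin\{1,\dots,d\}}|\lambda_k^\ast-\lambda_1^\ast|>0 .
\]
Since $\lambda_k^\ast\to0$, we have $\Delta^\ast\le|\lambda_1^\ast|\le1$. Fix an integer $r\ge d$, independent of $n$, such that $\phi_r$ is the last harmonic of its degree and
\[
\tau:=\Big(\sum_{k>r}(\lambda_k^\ast)^2\Big)^{1/2}<\frac{\Delta^\ast}4 .
\]
Take $n>r+d+1$. Let $\mu_1\ge\dots\ge\mu_n$ be the list $\lambda_0^\ast,\dots,\lambda_r^\ast$, padded with zeros and sorted. The set $I:=\{i:\mu_i=\lambda_1^\ast\}$ has exactly $d$ elements, and $|\mu_i-\lambda_1^\ast|\ge\Delta^\ast$ for $i\notin I$.

Let $\hat\mu_1\ge\dots\ge\hat\mu_n$ be the eigenvalues of $M$, with orthonormal eigenvectors $\hat v_1,\dots,\hat v_n$. All that we need to know about these eigenvalues is contained in the event
\[
\mathcal E:=\Big\{\max_{i}|\hat\mu_i-\mu_i|<\frac{\Delta^\ast}4\Big\}.
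\]
The next two statements are proved in Appendices \ref{app:main} and \ref{app:noise}.

\begin{proposition}\label{prop:event}
If $\rho_n=\Omega(\log n/n)$, then $\Prob(\mathcal E)\to1$.
\end{proposition}

\begin{theorem}\label{thm:main}
Let $W$ be a geometric graphon on $\Sph$ with $\Delta^\ast>0$, and let $\rho_n=\Omega(\log n/n)$. Let $\hat V$ have as columns the $d$ eigenvectors $\hat v_i$, $i\in I$, and put $\hat\G:=\frac1d\hat V\hat V^T$. For every $\alpha\in(0,1)$ and all large enough $n$,
\[
\|\G^\ast-\hat\G\|_F\le_\alpha\frac{2}{\Delta^\ast\sqrt{\alpha\, n\rho_n}} .
\]
In particular, for every $s>0$,
\begin{equation}\label{eq:ADrate}
\|\G^\ast-\hat\G\|_F=O_\Prob\big(n^{-\frac{s}{2s+d-1}}\big)
\end{equation}
in the dense case $\rho_n=1$, and more generally whenever $n\rho_n=\Omega\big(n^{\frac{2s}{2s+d-1}}\big)$.
\end{theorem}

The bound \eqref{eq:ADrate} is the conclusion of \cite[Thm.~4]{AD}, where $f$ is assumed to have regularity $s$. That theorem also recalls that \eqref{eq:ADrate} is the classical minimax rate for regression in dimension $d-1$. This is a quoted fact about a different problem, and we do not use it.

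The results of \cite{AD} are announced for all $\rho_n=\Omega(\log n/n)$. However, a factor $\rho_n^{-1/2}$ is omitted in \cite[App.~C.2]{AD}, and \eqref{eq:ADrate} does not hold in that whole range. This follows from the next proposition, which is proved in Appendix \ref{app:lower} and plays no part in the proof of Theorem \ref{thm:main}.

\begin{proposition}\label{prop:lower}
In the setting of Theorem \ref{thm:main}, suppose that $\rho_n\to0$. There is $c>0$ such that, for all large $n$, with probability at least $c$, every matrix $G$ commuting with $A$ satisfies $\|\G^\ast-G\|_F\ge c\,(n\rho_n)^{-1/2}$.
\end{proposition}

The matrix $\hat V\hat V^T$ commutes with $A$ for any choice of eigenvectors. If the last condition of Theorem \ref{thm:main} fails, apply Proposition \ref{prop:lower} along a subsequence on which $n\rho_n=o(n^{2s/(2s+d-1)})$. It shows that no choice of eigenvectors satisfies \eqref{eq:ADrate}, even for a link function as smooth as $f(t)=(1+t)/2$. Thus Theorem \ref{thm:main} gives \eqref{eq:ADrate} for every sequence $\rho_n=\Omega(\log n/n)$ for which it is true.

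\section{Algorithm}
The set $I$ depends on $W$, but the algorithm HEiC of \cite{AD} finds it from the data. For a set $J$ of $d$ indices, put
\[
\sep(J):=\min_{i\in J,\ j\notin J}|\hat\mu_i-\hat\mu_j| .
\]
HEiC scans the blocks of $d$ consecutive indices in $\{2,\dots,n\}$ and keeps the one with the largest separation. This takes linear time once the spectrum is sorted. Rescaling the matrix does not change the output, so $\rho_n$ need not be known. The guarantee of \cite[Prop.~3]{AD} holds on our event $\mathcal E$, for the same reason as in that paper.

\begin{proposition}
Let $d\ge3$. On $\mathcal E$, the set $\{\hat\mu_i:i\in I\}$ has diameter less than $\Delta^\ast/2$, and $\sep(I)>\Delta^\ast/2>\sep(J)$ for every other set $J$ of $d$ indices. Hence HEiC selects $I$.
\end{proposition}

\begin{proof}
The claims about $I$ follow from the triangle inequality. For $d\ge3$, there are more than $d$ harmonics $\phi_k$ of each degree at least two \cite[Cor.~1.1.4]{DX}, and we padded with more than $d$ zeros. So every level set of $i\mapsto\mu_i$ has more than $d$ elements, except $I$ and possibly a singleton at $\lambda_0^\ast$. A set $J\ne I$ of size $d$ is therefore not a union of level sets. Thus $\mu_i=\mu_j$ for some $i\in J$ and $j\notin J$, and $\sep(J)<\Delta^\ast/2$. Finally, $I$ is one of the scanned blocks because $\lambda_0^\ast>\lambda_1^\ast$.
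\end{proof}

\section{Discussion}
For a given gap, the regularity of the link function affects our argument only through the fixed integer $r$. It can change how large $n$ must be, but it does not change the rate. As in \cite{AD}, the threshold on $n$ is not explicit; here it depends on $W$, on $\alpha$ and on the sequence $\rho_n$. The factor $\alpha^{-1/2}$ comes from Markov's inequality, and we have not tried to improve it. Proposition \ref{prop:lower} concerns estimators that commute with the adjacency matrix, and we make no minimax claim for the class of all estimators.

\appendix

\section{Proof of the rate of convergence}\label{app:main}
We first show that $\mathcal E$ is likely. We then compute the mean square of the residual
\[
R:=MV-\lambda_1^\ast V,
\]
and finally use $R$ to bound the estimation error on $\mathcal E$.

\subsection{Probability of the event $\mathcal E$}

\begin{proof}[Proof of Proposition \ref{prop:event}]
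Let $K:=\frac1n(W(X_i,X_j))_{i,j}$. Apply Lemma \ref{lem:noise} below to $A-\E[A\mid X_1,\dots,X_n]$, conditionally on the latent points. Adding $1/n$ for the diagonal of $K$, we get
\[
\E\|M-K\|_{op}\le\frac{3(n\rho+6\lceil\log n\rceil)^{3/4}}{n\rho}+\frac1n\longrightarrow0 .
\]
Let $\Phi:=(\phi_k(X_i)/\sqrt n)_{1\le i\le n,\,0\le k\le r}$ and $\Lambda:=\operatorname{diag}(\lambda_0^\ast,\dots,\lambda_r^\ast)$. The fixed kernel $h(x,y):=W(x,y)-\sum_{k\le r}\lambda_k^\ast\phi_k(x)\phi_k(y)$ is bounded and has $L^2$ norm $\tau$. Therefore
\[
\|K-\Phi\Lambda\Phi^T\|_F^2=\frac1{n^2}\sum_{i,j}h(X_i,X_j)^2=\tau^2+o_\Prob(1).
\]
Indeed, the mean is $\tau^2+O(1/n)$, and the variance is $O(1/n)$ because terms with disjoint indices are independent.

Write the polar decomposition $\Phi=U(\Phi^T\Phi)^{1/2}$, where $U$ has orthonormal columns. The law of large numbers gives $\Phi^T\Phi\to\Id_{r+1}$, so $\|\Phi-U\|_{op}=o_\Prob(1)$. Altogether,
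\[
\|M-U\Lambda U^T\|_{op}\le\tau+o_\Prob(1).
\]
The eigenvalues of $U\Lambda U^T$ are $\mu_1,\dots,\mu_n$. By Weyl's inequality \cite[Cor.~III.2.6]{Bhatia}, the sorted eigenvalues of two symmetric matrices differ by at most the operator norm of their difference. Since $\tau<\Delta^\ast/4$, it follows that $\Prob(\mathcal E)\to1$.
\end{proof}

\subsection{Sampling error}

\begin{lemma}\label{lem:variance}
We have $\displaystyle\E\|R\|_F^2\le\frac d{n\rho}$ and $\displaystyle\E\|V^TV-\Id_d\|_F^2=\frac{d(d-1)}n$.
\end{lemma}

\begin{proof}
Put $Z_{ij}:=\rho^{-1}A_{ij}X_j-\lambda_1^\ast X_i$ for $j\ne i$. The $i$-th row of $R$, written as a vector, is
\begin{equation}\label{eq:row}
\frac{\sqrt d}{n^{3/2}}\Big(\sum_{j\ne i}Z_{ij}-\lambda_1^\ast X_i\Big).
\end{equation}
Conditionally on $X_i$ alone, the vectors $Z_{ij}$, $j\ne i$, are independent. By \eqref{eq:eigen} they are centered, and their mean squared norm is $\lambda_0^\ast/\rho-(\lambda_1^\ast)^2$. Summing over the rows gives
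\begin{equation}\label{eq:exact}
\E\|R\|_F^2=\frac d{n^2}\Big(\frac{(n-1)\lambda_0^\ast}{\rho}-(n-2)(\lambda_1^\ast)^2\Big)\le\frac d{n\rho}.
\end{equation}
Next, $V^TV-\Id_d$ is the average of the $n$ independent centered matrices $dX_iX_i^T-\Id_d$. Each of them has squared Frobenius norm $d^2-d$.
\end{proof}

\subsection{Convergence of the eigenvectors}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $S:=\sum_{i\notin I}\|\hat v_i^TV\|^2=\|V\|_F^2-\|\hat V^TV\|_F^2$. Expanding the squares,
\[
\|VV^T-\hat V\hat V^T\|_F^2=\|V^TV\|_F^2-2\|\hat V^TV\|_F^2+d=\|V^TV-\Id_d\|_F^2+2S .
\]
On $\mathcal E$ we have $|\hat\mu_i-\lambda_1^\ast|\ge3\Delta^\ast/4$ for $i\notin I$. Since $\hat v_i^TR=(\hat\mu_i-\lambda_1^\ast)\hat v_i^TV$, this gives
\[
\|R\|_F^2=\sum_{i=1}^n(\hat\mu_i-\lambda_1^\ast)^2\|\hat v_i^TV\|^2\ge\frac{9(\Delta^\ast)^2}{16}\,S .
\]
Combine these two displays with Lemma \ref{lem:variance}. As $d\ge2$ and $\Delta^\ast,\rho\le1$, we obtain
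\[
\E\big[\|\G^\ast-\hat\G\|_F^2\,\mathbf 1_{\mathcal E}\big]
\le\frac1{d^2}\Big(\frac{d(d-1)}n+\frac{32\,d}{9(\Delta^\ast)^2n\rho}\Big)
\le\frac3{(\Delta^\ast)^2n\rho}.
\]
By Markov's inequality, the bound of the theorem fails with probability at most $3\alpha/4+\Prob(\mathcal E^c)$. By Proposition \ref{prop:event}, this is at most $\alpha$ for large $n$.
\end{proof}

\section{A useful result}\label{app:noise}
Much sharper bounds than the following are known \cite{BvH}. Any exponent smaller than one is enough for us, and this allows a short count.

\begin{lemma}\label{lem:noise}
Let $N$ be a symmetric $n\times n$ random matrix with zero diagonal, where $n\ge2$. Suppose that the entries above the diagonal are independent and centered, with $|N_{ij}|\le1$ and $\E N_{ij}^2\le\rho\le1$. Then, with $m:=\lceil\log n\rceil$,
\[
\E\|N\|_{op}\le3(n\rho+6m)^{3/4}.
\]
\end{lemma}

\begin{proof}
Expand $\E\tr N^{4m}$ as a sum over closed walks of $4m$ steps in the complete graph. A walk contributes zero unless it uses each of its edges at least twice. In that case it has $\ell\le2m$ distinct edges and contributes at most $\rho^\ell$. Call a step \emph{old} if its edge was used earlier, and \emph{new} otherwise. Give weight $1$ to old steps and $\rho$ to new ones, so that the product of the weights is $\rho^\ell$.

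At least $2m$ steps are old, so there is a set $J\subset\{2,\dots,4m\}$ of $m$ times, all of the same parity, at which the steps are old. There are at most $2^{4m}$ possible sets $J$. Fix one, and for each $t\in J$ merge steps $t-1$ and $t$ into a double move. These pairs are disjoint, so the walk now consists of $3m$ moves, single or double. Given the earlier moves, which use at most $2m$ edges, we bound the total weight of the choices for the next one.
\begin{itemize}
\item A single step has at most $n$ new and $2m$ old choices, of total weight at most $n\rho+2m$.
\item A double move whose second step reverses the first is determined by its first step. These choices also have total weight at most $n\rho+2m$.
\item In any other double move, the second step follows an edge used before the move. That edge and its direction determine both steps. So there are at most $4m$ such choices, each of weight at most $1$.
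\end{itemize}
Each move thus has total weight at most $n\rho+6m$. There are $n$ starting points, so
\[
(\E\|N\|_{op})^{4m}\le\E\tr N^{4m}\le n\,2^{4m}(n\rho+6m)^{3m}.
\]
The lemma follows since $2n^{1/(4m)}\le2e^{1/4}<3$.
\end{proof}

\section{Sharpness of the dependence on $\rho_n$}\label{app:lower}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We first bound the residual from below. Since $\lambda_0^\ast>0$ and $\rho\to0$, equation \eqref{eq:exact} gives $\E\|R\|_F^2\sim d\lambda_0^\ast/(n\rho)$. Given $X_i$, the $Z_{ij}$ are independent and centered, with norm at most $2/\rho$ and mean squared norm at most $1/\rho$. Expanding the fourth power,
\[
\E\Big\|\sum_{j\ne i}Z_{ij}\Big\|^4\le\frac{4n}{\rho^3}+\frac{3n^2}{\rho^2}=O\Big(\frac{n^2}{\rho^2}\Big).
\]
By \eqref{eq:row} and the Cauchy--Schwarz inequality over the rows, $\E\|R\|_F^4=O((n\rho)^{-2})$. Apply the Paley--Zygmund inequality $\Prob(Y\ge\frac12\E Y)\ge(\E Y)^2/(4\E Y^2)$ to $Y=\|R\|_F^2$. It gives $c_0>0$ such that, for large $n$,
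\begin{equation}\label{eq:PZ}
\Prob\big(\|R\|_F\ge c_0(n\rho)^{-1/2}\big)\ge c_0 .
\end{equation}

Next, the matrix $V^TMV=\frac d{n^2\rho}\sum_{i\ne j}A_{ij}X_iX_j^T$ has mean $(1-\frac1n)\lambda_1^\ast\Id_d$, by \eqref{eq:eigen}. In each entry of the sum, two terms have covariance $0$, $O(\rho^2)$ or $O(\rho)$ according as they share zero, one or two nodes. So each entry of $V^TMV$ has variance $O\big((n^3\rho^2+n^2\rho)/(n^4\rho^2)\big)=O(1/n)$. Together with Lemma \ref{lem:variance}, this gives
\[
\|R^TV\|_F=\|V^TMV-\lambda_1^\ast V^TV\|_F=O_\Prob(n^{-1/2}).
\]

Now let $G$ commute with $A$, and put $D:=d(\G^\ast-G)$. Then $MD-DM=RV^T-VR^T$, and hence
\[
R\,(V^TV)=(MD-DM)V+V(R^TV).
\]
By Proposition \ref{prop:event} and Lemma \ref{lem:variance}, with probability tending to one the matrices $M$, $V$ and $(V^TV)^{-1}$ have operator norm at most $2$. In that case, simultaneously for all such $G$,
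\[
\|R\|_F\le16d\,\|\G^\ast-G\|_F+4\|R^TV\|_F .
\]
Since $\rho\to0$, the last term is $(n\rho)^{-1/2}o_\Prob(1)$. The proposition follows from \eqref{eq:PZ}.
\end{proof}

\end{document}
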